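# Infinitely iterated twicing on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract:** Di Marzio, Panzera and Taylor (2011) raise the bias order of a circular kernel by the twicing step $K_\kappa\mapsto 2K_\kappa-K_{2^{-1/h}\kappa}$, which can be applied for $h=1,2,\dots$ in turn. We ask what happens if one never stops. The iterates stay bounded in $L_1$, and converge after rescaling, if the kernel is a bounded holomorphic function of $\kappa$ in a sector of half-angle greater than $(\pi/2)\log 2$. Holomorphy up to that angle is necessary for boundedness. For the wrapped normal, the limit is an average of Dirichlet kernels governed by a random harmonic series. Over densities on the $d$-torus whose Fourier coefficients decay like $e^{-a|\boldsymbol j|^r}$, we minimize the maximal mean integrated squared error over the concentration and the number of steps, both common to all coordinates. The minimum has exact order $n^{-1}(\log n)^{d(1/r+\log 2-1/2)}$, for all $r>0$ with the wrapped normal kernel and for $r\le1$ with the von Mises kernel. The limit of the von Mises iterates saturates. For every entire density other than a trigonometric polynomial, its minimum risk is asymptotic to $n^{-1}(\log n)^{d(1/2+\log2)}$ times an explicit constant that does not depend on the density.

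**Key words and phrases:** Analytic densities, generalized jackknife, infinite-order kernels, Mellin transform, random harmonic series, toroidal kernels, twicing, von Mises density

## 1. Introduction

An observation made of $d$ angles, such as the dihedral angles along a protein backbone, is a point of the torus $\mathbb T^d:=[-\pi,\pi]^d$. Its density is commonly estimated with a product of circular kernels $K_\kappa$, whose concentration $\kappa$ sets the amount of smoothing. The usual non-negative kernels exploit at most two derivatives, although the standard circular models are analytic. For this reason Di Marzio et al. (2011, Section 5) replace a kernel with bias of order $\kappa^{-h}$ by
$$2K_\kappa-K_{2^{-1/h}\kappa}.\tag{1.1}$$
This form of *twicing* needs no convolution, so it suits the von Mises kernel. The authors note that it can be repeated, and in their Section 9.1 they suggest that repetition might bring further gains.

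Where do the repetitions lead? After $m$ steps the kernel is a sum of $2^m$ terms, with weights whose absolute values add up to $3^m$. It is therefore unclear whether there is a limit, or even whether the variance stays under control.

A single step of (1.1) is a generalized jackknife (Schucany and Sommers, 1977; Jones and Foster, 1993), that is, a Richardson extrapolation (Sidi, 2003). Tsuruta and Sagae (2017) obtain polynomial rates for circular kernels of any fixed order. Kernels of growing order have been studied on the line for other hierarchies (Wand and Schucany, 1990; Hansen, 2005). In particular, Abdous (1995) iterates the convolution twicing $2K-K*K$ of Stuetzle and Mittal (1979). For the normal kernel this agrees with (1.1) at the first step only. Infinite order can also be imposed directly through flat-top kernels (Devroye, 1992; Politis and Romano, 1999), whose circular versions are analysed by Tsuruta (2026). We know of no result on (1.1) with a growing number of steps.

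In this paper we find the limit and its risk. The exact rates carry an irrational power of $\log n$. They also separate the von Mises kernel from the wrapped normal, although the two are asymptotically equivalent before twicing.

Section 2 determines, up to a boundary case, which kernels can be twiced indefinitely, and identifies the limit for the wrapped normal. Section 3 introduces the estimators and bounds their Fourier coefficients uniformly in the number of steps. Section 4 derives the exact rates. Section 5 shows that the von Mises limit saturates and computes the constant. Proofs are collected in the Appendix.

## 2. Twiced kernels

Throughout,
$$\ell:=\log2,\qquad b:=2\ell-1=0.386\ldots,\qquad\tau:=2\ell+1=2.386\ldots,\qquad\omega:=\pi\ell/2=1.088\ldots,$$
$\gamma_{\rm E}$ is Euler's constant, and $\Sigma_\varphi:=\{\kappa\neq0:|\arg\kappa|<\varphi\}$. Positive constants $c,C$ may change from line to line. They never depend on $m,p,j,\sigma,\kappa$ or $n$. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it is bounded away from zero and infinity.

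**Definition 1. (Iterated twicing)** *For a function $g$ of $\kappa>0$, let $T_hg(\kappa):=2g(\kappa)-g(2^{-1/h}\kappa)$ and*
$$\mathcal T_mg(\kappa):=(T_m\cdots T_1g)(2^{-H_m}\kappa),\qquad H_m:=\sum_{h\le m}1/h .$$
*Put $\mathcal T_0g:=g$, and $\mathcal T_\infty g:=\lim_m\mathcal T_mg$ when the limit exists. The $m$ times twiced kernel is $K^{[m]}_\kappa:=\mathcal T_mK_\kappa$, and $\gamma_j^{[m]}(\kappa):=\int_{\mathbb T}K^{[m]}_\kappa(\theta)\cos(j\theta)\,d\theta$.*

For finite $m$, the factor $2^{-H_m}$ only relabels the concentration. Di Marzio et al. (2011) print the second step with the same $h$ as the first. We increase $h$ at each step, as rule (1.1) requires for the next bias term to cancel.

We have $\mathcal T_m\kappa^{-s}=M_m(s)\kappa^{-s}$, where
$$M_m(s):=\prod_{h\le m}2^{s/h}(2-2^{s/h})=\prod_{h\le m}\{1-(2^{s/h}-1)^2\}.$$
These products converge locally uniformly to an entire function $M=M_\infty$. Moreover $M_m(0)=1$, and $M_m(k)=0$ for integers $1\le k\le m$.

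**Lemma 1.** *Let $0\le m\le\infty$, let $\sigma,y$ be real, and put $\sigma_+:=\max(\sigma,0)$.*

*i) $1\le|M_m(iy)|\le|M(iy)|$, and $\log|M(iy)|\sim\omega|y|$ as $|y|\to\infty$.*

*ii) For each $\varphi>\omega$ there is $C$ such that $|M_m(\sigma+iy)|\le C^{1+\sigma_+}(1+\sigma_+)^{2\ell\sigma_+}e^{\varphi|y|}$.*

*iii) If $\sigma=m+1$, or if $1\le\sigma<m+1$ and $2\sigma$ is an odd integer, then $|M_m(\sigma)|\ge(c\sigma^{2\ell})^\sigma$.*

The next lemma turns bounds at complex concentrations into bounds for the iterates.

**Lemma 2.** *Let $\varphi>\omega$ and $\sigma\in\mathbb R$. Let $g$ be holomorphic on $\Sigma_\varphi$, with values in a Banach space, and suppose $\|g(\kappa)\|\le A|\kappa|^{-\sigma}$. Then $\kappa^\sigma\mathcal T_mg(\kappa)$ converges uniformly on $(0,\infty)$, and*
$$\|\mathcal T_mg(\kappa)\|\le A\,C^{1+\sigma_+}(1+\sigma_+)^{2\ell\sigma_+}\kappa^{-\sigma},\qquad\kappa>0,\ 0\le m\le\infty,$$
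*where $C$ depends only on $\varphi$.*

We call a kernel family *stable* if $\sup_{m<\infty}\sup_{\kappa>0}\|K_\kappa^{[m]}\|_1<\infty$.

**Theorem 1.** *Let $\kappa\mapsto K_\kappa$ be continuous from $(0,\infty)$ into $L_1(\mathbb T)$.*

*i) If this map has a bounded holomorphic extension to $\Sigma_\varphi$ for some $\varphi>\omega$, then the family is stable, and $K^{[m]}_\kappa$ converges in $L_1$ uniformly in $\kappa$.*

*ii) If the family is stable, then the map has a bounded holomorphic extension to $\Sigma_\varphi$ for every $\varphi<\omega$.*

The proof treats twicing as the inversion of a convolution in $\log\kappa$. This viewpoint comes from Hirschman and Widder (1955), who use infinite products of differential operators.

Our two main examples are the von Mises and wrapped normal kernels,
$$V_\kappa(\theta):=\frac{e^{\kappa\cos\theta}}{2\pi\mathcal I_0(\kappa)},\qquad W_\kappa(\theta):=\frac1{2\pi}\sum_{j\in\mathbb Z}e^{-j^2/(2\kappa)}e^{ij\theta}.$$
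Here and below, $\mathcal I_j$ and $\mathcal K_j$ are the modified Bessel functions, whose standard properties are in Watson (1944). On $\Sigma:=\Sigma_{3/2}$ both kernels are holomorphic in $\kappa$, because the zeros of $\mathcal I_0$ are imaginary, and
$$\|W_\kappa\|_1+\|V_\kappa-W_\kappa\|_\infty\le C,\qquad\kappa\in\Sigma.\tag{2.1}$$
Indeed, $W_\kappa$ is the wrapping of $(\kappa/2\pi)^{1/2}e^{-\kappa x^2/2}$, whose $L_1(\mathbb R)$ norm is $(\cos\arg\kappa)^{-1/2}$. Both kernels are bounded for $|\kappa|\le1$. For $|\kappa|\ge1$, both differ on $\mathbb T$ from this Gaussian by $O(|\kappa|^{-1/2})$. For $V_\kappa$ this follows from $\sqrt{2\pi\kappa}\,e^{-\kappa}\mathcal I_0(\kappa)=1+O(|\kappa|^{-1})$ and
$$|e^{-\kappa(1-\cos\theta)}-e^{-\kappa\theta^2/2}|\le|\kappa|\theta^4e^{-c|\kappa|\theta^2}.$$

Thus $V$ and $W$ are stable, ultimately because $\log2<1$. The wrapped Epanechnikov family is unstable. Its mass on $\{|\theta|>1\}$ vanishes for all large $\kappa$ without vanishing identically, so it is not holomorphic in $\kappa$.

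For $W$ the limit has a probabilistic form. Let $Y_1,Y_2,\dots$ be independent with density $2e^{-y}$ on $(0,\ell)$, and hence with mean $1-\ell$. Define
$$S:=\gamma_{\rm E}+\sum_{h\ge1}\frac{Y_h-(1-\ell)}h .$$

**Theorem 2.** *Let $D_N(\theta):=(2\pi)^{-1}\sum_{|j|\le N}e^{ij\theta}$. Then*
$$W^{[\infty]}_\kappa=\mathsf E[D_N],\qquad N=\lfloor\sqrt{2\kappa}\,e^{-S/2}\rfloor .$$
*The Fourier series of $W^{[\infty]}_\kappa$ converges uniformly, and for $j\ne0$ its $j$th coefficient increases strictly from $0$ to $1$ with $\kappa$. For each $\delta\in(0,\pi)$, $\int_{\delta\le|\theta|\le\pi}|W_\kappa^{[\infty]}|\to0$ as $\kappa\to\infty$.*

Together with stability, this makes $W^{[\infty]}$ a toroidal kernel in the sense of Di Marzio et al. (2011, Definition 1), although the Dirichlet kernels that it averages are excluded from that class.

## 3. The estimators

From now on $K$ is $W$ or $V$. We put $\iota=0$ for $W$ and $\iota=1$ for $V$.

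**Definition 2.** *Given a random sample $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_n$ from a density $f\in L_2(\mathbb T^d)$, and $0\le m\le\infty$, let*
$$\hat f_{m,\kappa}(\boldsymbol\theta):=\frac1n\sum_{k=1}^n\prod_{\nu=1}^dK_\kappa^{[m]}(\theta_\nu-\Theta_{k\nu}).$$

Write $c_{\boldsymbol j}:=\int f(\boldsymbol\theta)e^{-i\boldsymbol j\cdot\boldsymbol\theta}d\boldsymbol\theta$, $\gamma_{\boldsymbol j}:=\prod_\nu\gamma^{[m]}_{j_\nu}(\kappa)$ and $|\boldsymbol j|:=\max_\nu|j_\nu|$. By Parseval's identity, as in Di Marzio et al. (2011, Theorem 1), the mean integrated squared error satisfies
$$(2\pi)^d\,\mathsf{MISE}[\hat f_{m,\kappa}]=\frac1n\sum_{\boldsymbol j}(1-|c_{\boldsymbol j}|^2)\gamma_{\boldsymbol j}^2+\sum_{\boldsymbol j}|c_{\boldsymbol j}|^2(1-\gamma_{\boldsymbol j})^2.\tag{3.1}$$
We call the two terms the variance and the squared bias. Stability gives
$$|\gamma_{\boldsymbol j}|\le C,\qquad|1-\gamma_{\boldsymbol j}|\le C\max_\nu|1-\gamma_{j_\nu}^{[m]}(\kappa)|.\tag{3.2}$$

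The following proposition says that, given enough steps, the band of frequencies reproduced with an error exponentially small in $p$ has width of order $\kappa^{1/2}p^{-b/2}$. No choice of $m$ improves this order.

**Proposition 1.** *There are constants $C_1$ and $A$ such that, for $0\le m\le\infty$ and every integer $p\ge1$:*

*i) if $p\le m+1$, then $|1-\gamma_j^{[m]}(\kappa)|\le\{C_1p^b(j^2+\iota p^2)/\kappa\}^p$ for all $j$ and all $\kappa>0$;*

*ii) if $\kappa\ge Ap^{b+2\iota}$, then $|1-\gamma_j^{[m]}(\kappa)|\ge e^{-Ap}$ for some $j\ge1$ with $j^2\le A\kappa p^{-b}$.*

The variance keeps its usual order. With $S'$ an independent copy of $S$, let
$$v:=\frac{\sqrt2}{\pi}\,\mathsf E\big[e^{-\max(S,S')/2}\big].$$

**Lemma 3.** *For $0\le m\le\infty$, the kernel $K^{[m]}_\kappa$ is continuous and $c\sqrt\kappa\le\|K^{[m]}_\kappa\|_2^2\le C(1+\sqrt\kappa)$. Moreover $\|K_\kappa^{[\infty]}\|_2^2\sim v\sqrt\kappa$ as $\kappa\to\infty$.*

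## 4. Asymptotic properties

Suppose first that $\sum|\boldsymbol j|^{2q}|c_{\boldsymbol j}|^2\le L$ for some $q>0$. Proposition 1 i) with $p=\lceil q/2\rceil$, together with (3.2), gives $|1-\gamma_{\boldsymbol j}|\le C_q(|\boldsymbol j|^2/\kappa)^{q/2}$ when $m=\infty$. Taking $\kappa=n^{2/(2q+d)}$, the single family $K^{[\infty]}$ attains the classical rate $n^{-2q/(2q+d)}$ for every $q$.

The limits of the method appear for smoother densities. For $a,r,L>0$, let $\mathcal A_r(a,L)$ be the set of densities on $\mathbb T^d$ with
$$\sum_{\boldsymbol j\ne\boldsymbol0}e^{2a|\boldsymbol j|^r}|c_{\boldsymbol j}|^2\le L .$$
The case $r=1$ corresponds to analytic densities.

**Theorem 3.** *Let $K=W$ and $r>0$, or let $K=V$ and $0<r\le1$. Then, as $n\to\infty$,*
$$\inf_{0\le m\le\infty}\ \inf_{\kappa>0}\ \sup_{f\in\mathcal A_r(a,L)}\mathsf{MISE}[\hat f_{m,\kappa}]\asymp\frac{(\log n)^{d(1/r+\log2-1/2)}}n .$$
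*This order is attained by every $m\ge\log n$, including $m=\infty$, with $\kappa$ a large enough constant multiple of $(\log n)^{b+2/r}$.*

By (3.1), Dirichlet and flat-top kernels achieve $O\{n^{-1}(\log n)^{d/r}\}$ on these classes; see Tsuruta (2026, Theorem 4) for $d=1$. Relative to that rate, twicing costs exactly a factor of order $(\log n)^{0.193\ldots}$ per dimension, even with the best number of steps.

## 5. Von Mises kernel theory

For densities smoother than analytic, $W^{[\infty]}$ continues to improve but $V^{[\infty]}$ does not. Define
$$\lambda(z):=\frac b{1+z}+\frac{2\ell}{2^z-2}-\frac1{z-1},\qquad\mu:=\ell(2\gamma_{\rm E}-1)+\int_0^\infty\frac{\lambda(x)}x\,dx .$$
The integral converges because $\lambda(0)=0$, the singularity at $1$ is removable, and $\lambda(x)=O(1/x)$.

The bias of $V^{[\infty]}$ at each frequency is a finite combination of the functions
$$B_k:=\mathcal T_\infty[\kappa^{-k}B],\qquad B(\kappa):=1-\mathcal I_1(\kappa)/\mathcal I_0(\kappa),\qquad k=0,1,\dots$$
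These exist by Lemma 2. Twicing removes every power of $1/\kappa$ from $B$. What remains is governed by a term of size $e^{-2\kappa}=V_\kappa(\pi)/V_\kappa(0)$, which the iteration amplifies into a damped oscillation.

**Lemma 4.** *Let $R:=(\kappa e^{-\mu})^{1/\tau}$ and $s_0:=Re^{i\pi/\tau}$. As $\kappa\to\infty$, there are $\sigma_*\sim R\cos(\pi/\tau)$ and $Z=Z(\kappa)\in\mathbb C$, with $\log|Z|\sim-\tau\sigma_*$, such that*

*i) $B_k(\kappa)=\mathrm{Re}\,[Z(2/s_0)^k\{1+o(1)\}]$ for each fixed $k$;*

*ii) $|B_k(\kappa)|\le C(4/\sigma_*)^k|Z|$ uniformly for $0\le k\le\sigma_*/2$.*

**Theorem 4.** *Let $K=V$. Suppose that $f$ is not a trigonometric polynomial and that $\sum e^{10|\boldsymbol j|}|c_{\boldsymbol j}|^2<\infty$. Put*
$$\kappa_n:=e^\mu\left\{\frac{\log n}{2\tau\cos(\pi/\tau)}\right\}^{\tau}.$$
*Then*
$$\inf_{\kappa>0}\mathsf{MISE}[\hat f_{\infty,\kappa}]\sim\frac{(v\sqrt{\kappa_n})^d}n\asymp\frac{(\log n)^{d(1/2+\log2)}}n .$$
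*Every sequence of concentrations that attains the infimum asymptotically satisfies $\kappa\sim\kappa_n$.*

To first order, neither the risk nor the optimal smoothing depends on $f$. The summability condition holds for every density that extends to an entire function on $\mathbb C^d$. The theorem therefore covers wrapped normal densities and non-uniform products of von Mises densities.

**Corollary 1.** *If $f$ is entire and is not a trigonometric polynomial, then the minimized MISE of $W^{[\infty]}$, divided by that of $V^{[\infty]}$, tends to zero.*

**Remark 1.** *Theorem 4 concerns the limiting kernel. We have not determined whether a finite $m$ depending on $n$ can give the von Mises kernel a better order when $r>1$. Theorem 1 leaves undecided the families whose largest sector of bounded holomorphy has half-angle exactly $\omega$.*

## Appendix

**Proof of Lemma 1.** i) Let
$$\psi(t):=\log|2-e^{it}|=\sum_{k\ge1}\frac{1-\cos kt}{k2^k},$$
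so that $0\le\psi(t)\le C\min(1,t^2)$. We have $\log|M_m(iy)|=\sum_{h\le m}\psi(\ell y/h)$, which gives the inequalities. By dominated convergence of Riemann sums,
$$\frac{\log|M(iy)|}{|y|}\to\int_0^\infty\psi(\ell/x)\,dx=\ell\sum_{k\ge1}\frac1{k2^k}\int_0^\infty\frac{1-\cos kt}{t^2}\,dt=\frac{\pi\ell}2 .$$

ii) Put $u=\ell\sigma/h$ and $t=\ell y/h$. The squared modulus of the $h$th factor is
$$\{e^u(2-e^u)\}^2+4e^{3u}(1-\cos t).$$
For $\sigma\le0$ this is at most $1+4(1-\cos t)=e^{2\psi(t)}$, and i) applies.

Let $\sigma>0$. A factor with $h<1+\sigma$ has modulus at most $3\cdot4^{\sigma/h}$. The product of these factors is at most $C^{1+\sigma}(1+\sigma)^{2\ell\sigma}$. For $h\ge1+\sigma$ we have $u\le\ell$, so the squared modulus is at most
$$1+4e^{3u}(1-\cos t)\le\exp\{2\psi(t)+Cu\min(1,t^2)\}.$$
Since $\min(1,t^2)\le|t|^{1/2}$, the terms $u\min(1,t^2)$ add up to at most $C\{(1+\sigma)|y|\}^{1/2}\le\varepsilon|y|+C_\varepsilon(1+\sigma)$, for any $\varepsilon>0$. Now use i).

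iii) If $h\le2\sigma$, the $h$th factor has modulus
$$4^{\sigma/h}|1-2^{1-\sigma/h}|\ge c\,4^{\sigma/h}\,\frac{|\sigma-h|}{2\sigma}.$$
Since $m+1\ge\sigma$, we have $\sum_{h\le\min(m,2\sigma)}1/h\ge\log\sigma$. The numbers $|\sigma-h|/(2\sigma)$ are at most one, and by Stirling's formula their product over $h\le2\sigma$, $h\ne\sigma$, is at least $c^\sigma$. A factor with $h>2\sigma$ is at least $e^{-C\sigma^2/h^2}$, so the product of these is at least $e^{-C\sigma}$. □

**Proof of Lemma 2.** Fix $\varphi_1\in(\omega,\varphi)$. The function $\tilde g(z):=e^{\sigma z}g(\kappa e^z)$ is bounded by $A\kappa^{-\sigma}$ on $|\mathrm{Im}\,z|\le\varphi_1$. The Poisson formula for this strip reads, for real $x$,
$$\tilde g(x)=\int_{\mathbb R} P(u-x)g^*(u)\,du,\qquad g^*(u):=\tfrac12\{\tilde g(u+i\varphi_1)+\tilde g(u-i\varphi_1)\},$$
where $P$ has Fourier transform $1/\cosh(\varphi_1y)$.

For finite $m$ write $\mathcal T_mg(\kappa)=\sum_ka_kg(\kappa e^{-x_k})$, so that $M_m(s)=\sum_ka_ke^{sx_k}$. Then $\mathcal T_mg(\kappa)=\int w_mg^*$, with
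$$w_m(u):=\sum_ka_ke^{\sigma x_k}P(u+x_k),\qquad\hat w_m(y)=\frac{M_m(\sigma+iy)}{\cosh(\varphi_1y)} .$$
We use the elementary inequality
$$\|w\|_{L_1(\mathbb R)}\le C(\|\hat w\|_2+\|\hat w'\|_2).\tag{A.1}$$
Apply Lemma 1 ii) with an angle between $\omega$ and $\varphi_1$. By Cauchy's estimate on unit discs, $M_m'$ obeys a bound of the same form. Hence $\|w_m\|_1\le C^{1+\sigma_+}(1+\sigma_+)^{2\ell\sigma_+}$. By dominated convergence, $\hat w_m$ and $\hat w_m'$ converge in $L_2$, so $w_m$ converges in $L_1$. Both claims follow. □

**Proof of Theorem 1.** Part i) is Lemma 2 with $\sigma=0$.

For ii), let $G_1,G_2,\dots$ be independent with $\mathsf P(G_h=k)=2^{-k-1}$, $k\ge0$. By telescoping, $g\mapsto\mathsf E[g(2^{-G_h/h}\,\cdot)]$ is the two-sided inverse of $T_h$ on bounded functions. Therefore
$$\mathcal T_m^{-1}g(\kappa)=\mathsf E[g(\kappa e^{-X_m})],\qquad X_m:=\ell\sum_{h\le m}\frac{G_h-1}h.\tag{A.2}$$
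The summands are centred, so $X_m\to X$ almost surely, with $\mathsf E[e^{iyX}]=1/M(iy)$. Termwise differentiation gives
$$|(M'/M)(iy)|\le C\sum_hh^{-1}\min(1,|y|/h)\le C|y|^{1/2}.$$
By Lemma 1 i) and (A.1), $X$ has a density $\varrho$ such that $z\mapsto\varrho(z+\cdot)$ is holomorphic from $|\mathrm{Im}\,z|<\omega$ into $L_1(\mathbb R)$. This map is bounded on narrower strips, since its norm does not depend on $\mathrm{Re}\,z$.

Take $\phi\in L_\infty(\mathbb T)$ and put $u_m(x):=\int K^{[m]}_{e^x}\phi$. By stability, $|u_m|\le C\|\phi\|_\infty$, so a subsequence has a weak-* limit $u_*$. By (A.2), for any test function $\zeta$,
$$\int\zeta u_0=\int u_m(x)\,\mathsf E[\zeta(x+X_m)]\,dx\to\int u_*(x)\,\mathsf E[\zeta(x+X)]\,dx,$$
because translation is continuous in $L_1$. Hence $u_0=\varrho*u_*$, and this holds everywhere by continuity.

Thus $u_0$ extends holomorphically to $|\mathrm{Im}\,z|<\omega$, with a bound $C_\varphi\|\phi\|_\infty$ on $|\mathrm{Im}\,z|\le\varphi<\omega$. The extension is unique, hence linear in $\phi$, so it defines a holomorphic map into the bidual of $L_1(\mathbb T)$. Its values lie in the closed subspace $L_1(\mathbb T)$ for real $z$, and therefore for all $z$ by the identity theorem. □

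**Proof of Theorem 2.** Take the $G_h$ independent of the $Y_h$. Then the variables $\mathcal E_h:=\ell G_h+Y_h$ are standard exponential. This is the familiar splitting into integer and fractional parts (Steutel and Thiemann, 1989).

By Weierstrass's product, $S_0:=\gamma_{\rm E}+\sum_h(\mathcal E_h-1)/h$ has characteristic function $\Gamma(1-iy)$. So $S_0$ is a Gumbel variable, and
$$\mathsf P\{S_0<\log(2\kappa/j^2)\}=e^{-j^2/(2\kappa)},\qquad j\neq0.$$
The variable
$$S_m:=S_0-X_m=\gamma_{\rm E}+\sum_{h\le m}\frac{Y_h-1+\ell}h+\sum_{h>m}\frac{\mathcal E_h-1}h$$
is independent of $X_m$. By (A.2),
$$\gamma_j^{[m]}(\kappa)=\mathsf P\{S_m<\log(2\kappa/j^2)\}.\tag{A.3}$$
Since $S_m\to S_\infty:=S$ almost surely and $S$ has a density, (A.3) also holds for $m=\infty$. Thus $\gamma_j^{[\infty]}(\kappa)=\mathsf P(N\ge|j|)$. Hoeffding's inequality gives $\mathsf E[e^{-S/2}]<\infty$, so these coefficients are summable and the representation follows.

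The partial sums defining $S$ have supports that are intervals increasing to $\mathbb R$, and the independent remainders tend to zero. So $S$ has support $\mathbb R$, which gives strict monotonicity. Finally, the norm of $W_\kappa$ in $L_1(\delta\le|\theta|\le\pi)$ is at most $C/(\delta^2|\kappa|)$ on $\Sigma$. Apply Lemma 2 with $\sigma=1$. □

**Proof of Proposition 1.** *Part i) for $W$.* For $\mathrm{Re}\,z\ge0$,
$$\Big|e^{-z}-\sum_{k<p}(-z)^k/k!\Big|\le(e|z|/p)^p.$$
Put $z=j^2/(2\kappa)$. The operator $\mathcal T_m$ fixes constants and annihilates $\kappa^{-1},\dots,\kappa^{-(p-1)}$. Apply Lemma 2 with $\sigma=p$ to the remainder.

*Part ii) for $W$.* We force the first $p$ terms of $S_m$ to be large, a standard device for such series (Montgomery and Odlyzko, 1988). Write $S_m=\gamma_{\rm E}+\sum\xi_h/h$. The $\xi_h$ are independent and centred, with variances at most one, and $\mathsf P(\xi_h\ge b-h/p)\ge h/(4p)$ for $h\le p$. By Chebyshev's inequality, $\sum_{h>p}\xi_h/h\ge-2$ with probability at least $3/4$. Hence
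$$\mathsf P(S_m\ge b\log p-3)\ge\tfrac34(4e)^{-p}.$$
Use (A.3) with the least $j\geq1$ such that $j^2\ge2e^3\kappa p^{-b}$.

*Part i) for $V$.* By the argument used for $W$, it suffices to find numbers $\alpha_{jk}$, with $\alpha_{j0}=1$, such that for $j\geq0$
$$\Big|\frac{\mathcal I_j(\kappa)}{\mathcal I_0(\kappa)}-\sum_{k<p}\alpha_{jk}\kappa^{-k}\Big|\le\Big\{\frac{C(p+j^2/p)}{|\kappa|}\Big\}^p,\qquad\kappa\in\Sigma.\tag{A.4}$$
The substitution $x=1-\cos\theta$ gives
$$U_j(\kappa):=\sqrt{2\pi\kappa}\,e^{-\kappa}\mathcal I_j(\kappa)=\sqrt{\kappa/\pi}\int_0^2e^{-\kappa x}x^{-1/2}\phi_j(x)\,dx,$$
where $\phi_j(x):=\cos\{j\arccos(1-x)\}(1-x/2)^{-1/2}$. The first factor of $\phi_j$ is a Chebyshev polynomial in $1-x$, of modulus at most $e^{j\sqrt{2|x|}}$ for complex $x$.

Put $x_0:=p^2/(j^2+p^2)$. Then $|\phi_j|\le C^p$ on $|x|\le x_0$, so its $k$th Taylor coefficient is at most $C^px_0^{-k}$ in modulus. Consider separately $x\le x_0/2$ and $x>x_0/2$. In both cases, $\phi_j\mathbb 1_{(0,2)}$ differs from the Taylor polynomial of degree $p-1$ by at most
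$$(Cx/x_0)^p\{1+(1-x/2)^{-1/2}\mathbb 1_{(1,2)}(x)\},\qquad x>0.$$

For a function $u$ with expansion $\sum u_k\kappa^{-k}$, write $r_p(u):=u-\sum_{k<p}u_k\kappa^{-k}$. Let $[u]_p$ be the supremum of $|\kappa^pr_p(u)|$ over $\kappa\in\Sigma$ with $|\kappa|\ge1$, so that $|u_p|\le[u]_p$. Since $\mathrm{Re}\,\kappa\ge c|\kappa|$, integration shows that $U_j$ has leading coefficient one, and that
$$[U_j]_0\le C,\qquad[U_j]_p\le(Cp/x_0)^p=\{C(p+j^2/p)\}^p .$$

Products satisfy
$$r_p(u\tilde u)=\sum_{k<p}u_k\kappa^{-k}r_{p-k}(\tilde u)+r_p(u)\tilde u.$$
Apply this to $U_0$ and $1/U_0$, the latter being bounded for $|\kappa|\ge1$. It gives $[1/U_0]_p\le\sum_{k=1}^p(Ck)^k[1/U_0]_{p-k}$, and by induction $[1/U_0]_p\le[1/U_0]_0(2Cp)^p$.

Now apply the identity to $U_j$ and $1/U_0$, using
$$(k+j^2/k)^k\le e^p(p+j^2/p)^k,\qquad 1\le k\le p.$$
This proves (A.4) for $|\kappa|\ge1$, and it bounds the $\alpha_{jk}$. For $|\kappa|\le1$, each term on the left of (A.4) separately obeys a bound of the required form, since $|\mathcal I_j/\mathcal I_0|\le C$ by (2.1).

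*Part ii) for $V$.* We construct a test function whose von Mises average is almost a pure power of the concentration. Let $\sigma=m+1$ if $m<p$, and $\sigma=p+\frac12$ otherwise. Let $\eta^2:=A_0p^\tau/\kappa$, with $A_0$ to be chosen. Taking $A\ge16A_0$ ensures $\eta\le1/4$. Put
$$w(x):=\{x(1-x/2)\}^{-1/2}\mathbb 1_{(0,2)}(x),\qquad Q(x):=\int_0^x(x-t)^{\sigma-1}w(t)\,dt\le Cx^{\sigma-1/2}.$$

Choose a smooth even $\zeta$ with $\mathbb 1_{[-1,1]}\le\zeta\le\mathbb 1_{[-2,2]}$ and $|\zeta^{(k)}|\le(Cp)^k$ for $k\le2p$. One obtains it by convolving $\mathbb 1_{[-3/2,3/2]}$ with $2p$ copies of a smooth even density rescaled to $[-1/(4p),1/(4p)]$. With $x=1-\cos\theta$, define
$$F(\theta):=\zeta(\theta/\eta)\,Q(x)/w(x).$$

The Laplace transform of $w$ is $\sqrt{\pi/z}\,U_0(z)$, and that of $Q$ is $\Gamma(\sigma)z^{-\sigma}$ times this. Hence
$$\int_{\mathbb T}V_zF-\Gamma(\sigma)z^{-\sigma}=\frac{\sqrt{z/\pi}}{U_0(z)}\int_0^\infty e^{-zx}(Fw-Q)\,dx .$$
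Here $|Fw-Q|\le Q\,\mathbb 1_{\{x\ge\eta^2/3\}}\le C(3/\eta^2)^\sigma x^{2\sigma-1/2}$. So the left side has modulus at most $\{C\sigma^2/(\eta^2|z|^2)\}^\sigma$ for $z\in\Sigma$ with $|z|\ge1$. For $|z|\le1$, both of its terms obey this bound separately.

Keeping $F$ fixed, apply Lemma 2 in the variable $z$ with exponent $2\sigma$:
$$\Big|\int_{\mathbb T}V^{[m]}_\kappa F-\Gamma(\sigma)M_m(\sigma)\kappa^{-\sigma}\Big|\le\Big(\frac{C\sigma^{2\tau}}{\eta^2\kappa^2}\Big)^\sigma .$$
By Lemma 1 iii), the subtracted term has modulus at least $(c\sigma^\tau/\kappa)^\sigma$. Since $1\le\sigma\le2p$, we can fix $A_0$ so large that the error is at most half of this. Using $(\sigma/p)^\sigma\ge e^{-p}$, we get
$$\eta^{-2\sigma}\Big|\int_{\mathbb T}V_\kappa^{[m]}F\Big|\ge\tfrac12\{c(\sigma/p)^\tau/A_0\}^\sigma\ge e^{-Cp}.\tag{A.5}$$

It remains to locate the frequencies of $F$. We have
$$\frac{Q(x)}{w(x)}=x^\sigma(1-x/2)^{1/2}\int_0^1(1-t)^{\sigma-1}\{t(1-xt/2)\}^{-1/2}dt=|\theta|^{2\sigma}F_1(\theta),$$
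where $F_1$ is holomorphic and bounded by $C^\sigma$ on the complex unit disc. The exponent $2\sigma$ is even or equals $2p+1$. Hence $\eta^{-2\sigma}F(\eta t)=\zeta(t)|t|^{2\sigma}F_1(\eta t)$ is $2p$ times continuously differentiable. By Cauchy's estimate and Leibniz's rule, its $k$th derivative is bounded by $C^pp^k$ for $k\le2p$.

Writing $\eta^{-2\sigma}F(\theta)=\sum\beta_je^{ij\theta}$ and integrating by parts, we obtain
$$|\beta_j|\le C^p\eta\min\{1,(p/(\eta|j|))^{2p}\}.$$
For $J:=A_1p/\eta$ with $A_1\ge1$, this gives
$$\sum_{|j|\le J}|\beta_j|\le A_1C^p,\qquad\sum_{|j|>J}|\beta_j|\le(C/A_1)^p.$$
Because $F(0)=0$, the left side of (A.5) equals $|\sum\beta_j\{1-\gamma_j^{[m]}(\kappa)\}|$. The $\gamma_j^{[m]}$ are bounded, so for a large fixed $A_1$ the terms with $|j|>J$ contribute less than half of the lower bound in (A.5). Hence $|1-\gamma_j^{[m]}(\kappa)|\ge e^{-Cp}$ for some $1\le j\le J$. Finally, $J^2=(A_1^2/A_0)\kappa p^{-b}$. □

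**Proof of Lemma 3.** On $\Sigma$, the Fourier series of $W_\kappa$ gives
$$\|W_\kappa-1/(2\pi)\|_\infty\le C|\kappa|^{1/2},\qquad\|W_\kappa-1/(2\pi)\|_2\le C|\kappa|^{1/4}.$$
Lemma 2 then gives continuity and the upper bound for $W^{[m]}_\kappa$. By (2.1) it also gives $\|V_\kappa^{[m]}-W_\kappa^{[m]}\|_\infty\le C$, with convergence in the supremum norm. This transfers both facts to $V$.

Proposition 1 i) with $p=1$ shows that $\gamma_j^{[m]}(\kappa)\ge1/2$ for $|j|\le c\sqrt\kappa$, which is the lower bound. Finally, with $N'$ an independent copy of $N$,
$$2\pi\|W^{[\infty]}_\kappa\|_2^2=\mathsf E[1+2\min(N,N')]\sim2\pi v\sqrt\kappa .$$
The same asymptotic formula holds for $V$, because the difference of the kernels is bounded. □

**Proof of Theorem 3.** *Upper bound.* Let $p=\lceil\log n\rceil$ and $J=(p/a)^{1/r}$, and take $\kappa\ge eC_1p^b(J^2+\iota p^2)$. If $m\ge\log n$, Proposition 1 i) and (3.2) give $|1-\gamma_{\boldsymbol j}|\le Ce^{-p}$ for $|\boldsymbol j|\le J$. Also $\sum_{|\boldsymbol j|>J}|c_{\boldsymbol j}|^2\le Le^{-2p}$. By Lemma 3,
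$$\mathsf{MISE}[\hat f_{m,\kappa}]\le C(1+\sqrt\kappa)^d/n+CL/n^2,\tag{A.6}$$
with $C$ depending only on $d$. Since $r\le1$ when $\iota=1$, we may take $\kappa\asymp(\log n)^{b+2/r}$.

*Lower bound.* Let $\delta=\min\{1/2,(L/2)^{1/2}\}$. The class contains the uniform density and the densities
$$f_j(\boldsymbol\theta):=(2\pi)^{-d}\{1+2\delta e^{-aj^r}\cos(j\theta_1)\},\qquad j\ge1.$$
Put $\alpha:=r/(2+br)$, so that $(b+2\iota)\alpha\le1$. For a small fixed $\varepsilon$ and all $\kappa$ above some $\kappa_0$, Proposition 1 ii) applies with $p=\lfloor\varepsilon\kappa^\alpha\rfloor$. The resulting $j$ satisfies $j^r\le C\kappa^\alpha$, so the squared bias at $f_j$ is at least $\exp(-C\kappa^\alpha)$.

If $C\kappa^\alpha\le\frac12\log n$, this is at least $n^{-1/2}$. Otherwise Lemma 3 shows that, for large $n$, the variance at the uniform density is at least
$$c\kappa^{d/2}/n\ge c(\log n)^{d(1/r+b/2)}/n.$$
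For $\kappa\le\kappa_0$ we have $\sum_j\gamma_j^{[m]}(\kappa)^2\le C$. So $|\gamma_j^{[m]}(\kappa)|\le1/2$ for some $1\le j\le4C+1$, and the maximal risk is bounded below by a positive constant. All these bounds are uniform in $m$. □

**Proof of Lemma 4.** Write $s=\sigma+iy$ and $\vartheta_1:=1.4$. We use the numerical inequalities
$$1<\pi/\tau<\vartheta_1<1.45<\arctan(2\pi/\ell),\qquad\tau\vartheta_1>3\omega .$$
Here $\pi/\tau=1.316\ldots$, $\arctan(2\pi/\ell)=1.460\ldots$, $\tau\vartheta_1=3.340\ldots$ and $3\omega=3.266\ldots$

*Step 1: a Mellin integral for $B_k$.* The function $\mathcal K_0$ has no zeros in $|\arg z|\le\pi$. Hamana and Matsumoto (2016, Theorem 2.1, order zero) state that, for $|\arg z|<\pi$,
$$\frac{\mathcal K_1(z)}{\mathcal K_0(z)}=1+\int_0^\infty\frac{\rho(x)}{x+z}\,dx,\qquad\rho(x):=\frac1{x\{\mathcal K_0(x)^2+\pi^2\mathcal I_0(x)^2\}} .$$
Letting $z\to+\infty$ shows that $\int\rho=1/2$. Also $\rho(x)\le C(1+1/x)e^{-2x}$.

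Put $z=\kappa e^{-i\pi}$ with $0<\arg\kappa\le\vartheta_1$. The identities $\mathcal K_j(\kappa e^{-i\pi})=(-1)^j\mathcal K_j(\kappa)+i\pi\mathcal I_j(\kappa)$ and $\mathcal I_0\mathcal K_1+\mathcal I_1\mathcal K_0=1/\kappa$ give
$$B(\kappa)-\frac1{2\kappa}=\frac1\kappa\int_0^\infty\frac{x\rho(x)}{\kappa-x}\,dx-\Delta(\kappa),\qquad\Delta(\kappa):=\frac1{\kappa\,\mathcal I_0(\kappa)\,\mathcal K_0(\kappa e^{-i\pi})}.$$
Throughout $0\le\arg\kappa\le\vartheta_1$, including near the origin,
$$\Delta(\kappa)=-2ie^{-2\kappa}\{1+O(1/|\kappa|)\}.$$

On $\Sigma$ we have $B(\kappa)-1/(2\kappa)=O(\min\{|\kappa|^{-1},|\kappa|^{-2}\})$. Its Mellin transform
$$\mathcal B(s):=\int_0^\infty\{B(\kappa)-1/(2\kappa)\}\kappa^{s-1}d\kappa$$
therefore exists for $1<\sigma<2$. Rotating the ray of integration and using Fubini's theorem, we find
$$\mathcal B(s)=-\frac{\pi e^{i\pi s}}{\sin\pi s}\int_0^\infty x^{s-1}\rho(x)\,dx-\int_0^{\infty e^{i\vartheta}}\kappa^{s-1}\Delta(\kappa)\,d\kappa,\qquad0\le\vartheta\le\vartheta_1 .$$
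This continues $\mathcal B$ to $\sigma>1$, with at most simple poles at the integers. Taking moduli gives, for $\sigma\ge3/2$, $y\ge0$ and $0\le\vartheta\le\vartheta_1$,
$$|\sin(\pi s)\mathcal B(s)|\le C\,\Gamma(\sigma)(2\cos\vartheta)^{-\sigma}e^{(\pi-\vartheta)y}.\tag{A.7}$$
When $\vartheta=\arg s\le\vartheta_1$, Stirling's formula gives
$$\Gamma(\sigma)(\cos\vartheta)^{-\sigma}e^{-\vartheta y}\asymp|\Gamma(s)|.\tag{A.8}$$
With this choice of ray, the error term of $\Delta$ contributes $O(2^{-\sigma}|\Gamma(s)|/|s|)$ to $\mathcal B(s)$. For $y\ge1$, the integral of $\rho$ contributes $O(2^{-\sigma}|\Gamma(s)|e^{-\pi y})$. Hence
$$\mathcal B(s)=2i\,2^{-s}\Gamma(s)\{1+o(1)\},\qquad1\le\arg s\le\vartheta_1,\ |s|\to\infty.\tag{A.9}$$

Write $\kappa^{-k}\{B(\kappa)-1/(2\kappa)\}$ as an inverse Mellin integral on $\sigma=k+3/2$. Apply $\mathcal T_m$ and let $m\to\infty$. Lemma 1 ii) and (A.7) justify the limit, since $\vartheta_1>\omega$. They also allow us to move the line to the right, because the zeros of $M$ cancel the poles of $\mathcal B$. By conjugate symmetry,
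$$B_k(\kappa)=\frac1\pi\,\mathrm{Re}\int_0^\infty M(s)\mathcal B(s-k)\kappa^{-s}\,dy\qquad\text{for any }\sigma\ge k+3/2.\tag{A.10}$$

*Step 2: the phase.* By Weierstrass's product,
$$\Lambda(s):=M(s)\Gamma(1-s)=e^{\gamma_{\rm E}s}\prod_{h\ge1}\chi(s/h),\qquad\chi(z):=\frac{2-2^z}{1-z}e^{(\ell-1)z}.$$
Thus $M(s)=\Lambda(s)\Gamma(s)\sin(\pi s)/\pi$. The zeros of $\chi$ are $1+2\pi ik/\ell$ with $k\ne0$, so none lies in $|\arg z|\le1.45$. In that sector,
$$\frac{\chi'}\chi(z)=\frac{bz}{1+z}+\lambda(z),\qquad\lambda(z)=O(\min\{|z|,|z|^{-1}\}).$$
Therefore
$$\frac{\Lambda'}\Lambda(s)=\gamma_{\rm E}+b\sum_h\frac s{h(h+s)}+\sum_h\frac{\lambda(s/h)}h .$$
The first sum is $\log s+\gamma_{\rm E}+o(1)$. The second is a Riemann sum, of mesh $1/|s|$, for $\int_0^\infty\lambda(e^{i\arg s}/x)\,dx/x$. The integrand is $O(\min\{1,x^{-2}\})$, so the error tends to zero uniformly in $\arg s$. By Cauchy's theorem, the integral equals $\int_0^\infty\lambda(x)\,dx/x$.

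Let $\Phi(s):=\log\{\Lambda(s)\Gamma(s)^22^{-s}\}$, taken real for $s>0$. Then $\Phi'(s)=\tau\log s+\mu+o(1)$ as $|s|\to\infty$ in the sector. By integration and Cauchy's estimate, uniformly for $|\arg s|\le\vartheta_1$,
$$\Phi(s)=\tau s(\log s-1)+\mu s+o(|s|),\qquad\Phi''(s)=\{\tau+o(1)\}/s.\tag{A.11}$$

Put $\Psi(s):=\Phi(s)-s(\log\kappa+i\pi)$, so that $\Psi'(s)=\tau\log(s/s_0)+o(1)$. By Rouché's theorem, $\Psi'$ has a zero $s_*=\sigma_*+iy_*\sim s_0$. At this point $\Psi(s_*)=-\tau s_0+o(R)$.

We take $\sigma=\sigma_*$ in (A.10) and split the integral at $y_1:=\sigma_*\tan\vartheta_1$. For $k\le\sigma_*/2$, replacing $s$ by $s-k$ multiplies the right side of (A.7) by at most $(4/\sigma_*)^k$.

*Step 3: the range $0\le y\le y_1$.* Here (A.11) gives $\partial_y^2\,\mathrm{Re}\,\Psi\le-c/R$, so
$$\mathrm{Re}\,\Psi(s)\le\mathrm{Re}\,\Psi(s_*)-c(y-y_*)^2/R.\tag{A.12}$$
By (A.7) and (A.8), the integrand in (A.10) has modulus at most $C(4/\sigma_*)^k|e^{\Psi(s)}|$. For fixed $k$ and $y=y_*+t\sqrt R$ with $t$ fixed, (A.9) and (A.11) show that it equals
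$$-\pi^{-1}(2/s_0)^k\exp\{\Psi(s_*)-\tau e^{-i\pi/\tau}t^2/2\}\{1+o(1)\}.$$
Define
$$Z:=-\pi^{-2}(2\pi s_0/\tau)^{1/2}e^{\Psi(s_*)},$$
so that $\log|Z|\sim-\tau\sigma_*$. By (A.12) and dominated convergence, the contribution of this range to $B_k$ satisfies both i) and ii).

*Step 4: the range $y\ge y_1$.* Let $\Xi(s):=2\ell s(\log s-1)+(\mu+\ell-i\pi)s$. On the ray $\arg s=\vartheta_1$, (A.11) gives $\log|M|-\mathrm{Re}\,\Xi=o(|s|)$. On the positive imaginary axis, Lemma 1 i) gives $\log|M|-\mathrm{Re}\,\Xi=(3\omega-\pi)y+o(y)$. Hence, for every $\varepsilon>0$, the function
$$M(s)\exp\{-\Xi(s)+(3\omega-\pi)(i+\tan\vartheta_1)s+i\varepsilon s\}$$
is bounded on both rays. Between them it is $O(\exp\{C|s|\log(2+|s|)\})$ by Lemma 1 ii). It is therefore bounded there, by the Phragmén–Lindelöf principle. On our line this gives
$$\log|M(s)|\le\mathrm{Re}\,\Xi(s)+(3\omega-\pi)(y-y_1)+o(y).$$
Moreover $\partial_y\,\mathrm{Re}\,\Xi=\pi-2\ell\arg s\le\pi-2\ell\vartheta_1$.

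Now use (A.7) with $\vartheta=\vartheta_1$, and (A.8) at $s_1:=\sigma_*+iy_1$. The integrand in (A.10) then has modulus at most
$$(4/\sigma_*)^k\exp\{\mathrm{Re}\,\Psi(s_1)-(\tau\vartheta_1-3\omega)(y-y_1)+o(y)\},$$
where the $o(y)$ term does not depend on $k$. We have $\tau\vartheta_1>3\omega$ and $y_1\asymp R$. By (A.12), $\mathrm{Re}\,\Psi(s_1)\le\mathrm{Re}\,\Psi(s_*)-cR$. So this range contributes at most $(4/\sigma_*)^k|Z|e^{-cR}$, which is negligible in both i) and ii). □

**Proof of Theorem 4.** Put $t=1/\kappa$. The recurrence $\mathcal I_{j+1}=\mathcal I_{j-1}-2jt\,\mathcal I_j$ gives
$$1-\mathcal I_j/\mathcal I_0=P_j(t)+q_j(t)B,$$
where $P_j$ is a polynomial with $P_j(0)=0$, and
$$q_0=0,\qquad q_1=1,\qquad q_{j+1}=q_{j-1}-2jt\,q_j .$$
Thus $q_j(t)=\sum_kq_{jk}t^k$ has degree $j-1$ for $j\ge1$, and
$$1-\gamma_j^{[\infty]}(\kappa)=\sum_kq_{jk}B_k(\kappa).\tag{A.13}$$

*Upper bound on the bias.* By induction, $\sum_k|q_{jk}|x^k\le(1+2jx)^j$ for $x>0$. For $0\le j\le\sigma_*/2$, Lemma 4 ii) then gives $|1-\gamma_j^{[\infty]}|\le C5^j|Z|$. For $j>\sigma_*/2$ and large $\kappa$, we have $e^{5j}|Z|\ge1$ because $\tau<5/2$. With (3.2), these two cases yield
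$$|1-\gamma_{\boldsymbol j}|\le Ce^{5|\boldsymbol j|}|Z|\qquad\text{for all }\boldsymbol j.$$
The squared bias is therefore at most $C|Z|^2$.

*Lower bound on the bias.* Choose $\boldsymbol j,\boldsymbol j'$ with $c_{\boldsymbol j}c_{\boldsymbol j'}\ne0$ and $0<|\boldsymbol j|<|\boldsymbol j'|$. For these fixed frequencies,
$$1-\gamma_{\boldsymbol j}=\sum_\nu(1-\gamma_{j_\nu}^{[\infty]})+O(|Z|^2),$$
and likewise for $\boldsymbol j'$. The polynomials $\sum_\nu q_{|j_\nu|}$ and $\sum_\nu q_{|j'_\nu|}$ have degrees $|\boldsymbol j|-1$ and $|\boldsymbol j'|-1$, so they are linearly independent. Their real span therefore contains two polynomials with lowest-order terms $t^k$ and $t^{k'}$, where $k<k'$.

By (A.13) and Lemma 4 i), the corresponding combinations of $1-\gamma_{\boldsymbol j}$ and $1-\gamma_{\boldsymbol j'}$ are
$$|Z|(2/R)^k\{\cos(\arg Z-k\pi/\tau)+o(1)\}$$
and the same expression with $k'$ in place of $k$. Since $\log2$ is irrational, $(k'-k)\pi/\tau$ is not a multiple of $\pi$. So the larger of the two cosines in modulus is bounded away from zero. The squared bias is thus at least $c|Z|^2R^{-2k'}$ for all large $\kappa$.

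*Optimization.* The two bounds show that, as $\kappa\to\infty$, the logarithm of the squared bias is asymptotic to
$$-2\tau R\cos(\pi/\tau)=-(\kappa/\kappa_n)^{1/\tau}\log n .$$
On any interval $(0,\kappa_0]$, the squared bias is bounded away from zero. Indeed, $\sum\gamma_{\boldsymbol j}^2\le C$ there, so among any $\lfloor4C\rfloor+1$ fixed frequencies with $c_{\boldsymbol j}\neq0$, one has $|\gamma_{\boldsymbol j}|\le1/2$.

Fix $\varepsilon\in(0,1)$. It follows that, for some $\varepsilon'>0$ and all large $n$, the squared bias exceeds $n^{-1+\varepsilon'}$ whenever $\kappa\le(1-\varepsilon)\kappa_n$. At $\kappa=(1+\varepsilon)\kappa_n$ it is $o(1/n)$. By Lemma 3 and $\sum|c_{\boldsymbol j}|^2\gamma_{\boldsymbol j}^2\le C$, the variance contributes $n^{-1}(v\sqrt\kappa)^d\{1+o(1)\}$ to the MISE as $\kappa\to\infty$. Letting $\varepsilon\downarrow0$ proves both assertions. □

**Proof of Corollary 1.** For every $a>0$, an entire density belongs to $\mathcal A_1(a,L)$ for some $L$. Apply (A.6) with $K=W$, $m=\infty$ and $\kappa=eC_1\lceil\log n\rceil^\tau/a^2$. This gives
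$$\limsup_{n\to\infty}\ n(\log n)^{-d\tau/2}\inf_\kappa\mathsf{MISE}[\hat f_{\infty,\kappa}]\le Ca^{-d},$$
with $C$ independent of $a$. Let $a\to\infty$ and compare with Theorem 4. □
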